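\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}

\title{A Short Complexity Proof for a Class of Linearly Constrained Minimax Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai, Wang and Zhang showed that a proximal gradient multi-step ascent descent method reaches an $\epsilon$-stationary point of a nonsmooth minimax problem with joint linear constraints within ${\cal O}(\epsilon^{-2}\log\epsilon^{-1})$ steps. This paper gives a short proof of their theorem, with the same stepsizes and explicit iteration counts. First, the decrease of the value function is obtained by completing a square, so that this function is never differentiated and no regularity of the inner maximizer is needed. Secondly, stationarity is checked directly at the feasible output of a single iteration. The original statement needs two corrections, and counterexamples show that it is false without either one. Finally, the same estimates remove the logarithmic factor and the boundedness hypotheses.
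\vskip 6pt \noindent \textbf{Key words}: minimax optimization, joint linear constraints, proximal gradient method, iteration complexity, quadratic growth.
\vskip 12pt \noindent \textbf{AMS subject classification}: 90C30, 90C47
\end{abstract}

\section{Problem setting}
We give a simpler proof of the main result of Dai, Wang and Zhang \cite[Theorem 5.2]{DWZ}. It concerns the problem
\begin{equation}\label{minimax}
\begin{array}{rl}
\displaystyle \min_{x \in \Re^n}\max_{y \in \Re^m}& \varphi (x)+g(x)+x^TKy-h(y)-\psi (y)\\[8pt]
\mbox{subject to} & Ax+By+c=0,
\end{array}
\end{equation}
with smooth terms $g,h$, extended real-valued convex terms $\varphi,\psi$, and data $K\in\Re^{n\times m}$, $A \in \Re^{q \times n}$, $B \in \Re^{q\times m}$, $c \in \Re^q$. All references to \cite{DWZ} are to the arXiv text of April 2022.

\subsection{Applications}
Constraints shared by the two players occur in adversarial network flow problems \cite{THZ}. In \cite{DWZ}, the model (\ref{minimax}) is used for absolute value equations, projection equations and constrained linear regression. The last of these has the strong concavity in $y$ that the complexity theorem requires.

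\subsection{Related works}
Nouiehed {\it et al.} \cite{NSHLR} and, for nonsmooth problems, Barazandeh and Razaviyayn \cite{BR} analyzed multi-step ascent descent as an inexact gradient method for the value function of the inner problem. The proof in \cite{DWZ} has the same plan. It shows that the inner maximizer is Lipschitz continuous, computes the gradient of the value function by conjugate duality, bounds the Lipschitz constant of that gradient, and applies an inexact descent lemma. It then estimates the stationarity residuals twice, before and after projecting onto the feasible set.

Single-loop methods with complexity ${\cal O}(\epsilon^{-2})$ were studied by Lin {\it et al.} \cite{LJJ}, Bo\c{t} and B\"ohm \cite{BB}, Cohen and Teboulle \cite{CoT} and, with joint constraints, Zhang {\it et al.} \cite{ZWXD}. The shortest such analysis known to us is that of Tapia-Riera {\it et al.} \cite{TCP}. It also starts from the Lipschitz continuity of the maximizer and the smoothness of the value function, which it imports from \cite{CoT}. It has no nonsmooth term in $x$ and it ties the two stepsizes together, so it does not contain the theorem of \cite{DWZ}.

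We keep the division into an inner and an outer estimate from \cite{NSHLR,BR,DWZ}, and we borrow two other ideas. Bounding a strongly concave maximum by a quadratic is classical; Devolder {\it et al.} \cite{DGN} build inexact oracles for convex minimization from such bounds. In the case where $h$ is not itself strongly convex, we view a proximal gradient step as a Bregman proximal point step, as Zhou {\it et al.} \cite{ZLS} do, and use the three-point identity of Chen and Teboulle \cite{ChT}. Related linear rates, for function values, are given in \cite{KJH}.

\subsection{Contribution}
One lemma and two propositions replace the chain formed by Lemmas 2.2--2.4, Proposition 3.1, Theorem 5.1 and Propositions 5.1--5.4 of \cite{DWZ}. The savings are the following.
\begin{itemize}
\item We estimate the change of the Lagrangian for every $y$ and maximize afterwards. This needs only quadratic growth at one maximizer. Conjugate functions, Danskin's theorem, the Lipschitz continuity of the maximizer and the smoothness of the value function all drop out.
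\item Each residual is bounded once, at the projected point, by comparison with a proximal step whose result is already known.
\item We examine just one iteration, in which the value function decreases least, and treat both parts of the theorem together.
\end{itemize}
The theorem cannot be proved exactly as printed. One constant is misprinted, and the inner iteration count is too small when $h$ is not strongly convex and the ascent step is long. Remark \ref{rem:compare} states the two corrections; no hypothesis is added and no other constant is changed.

\subsection{Organization}
Section 2 treats the inner loop and Section 3 fixes the assumptions. Section 4 proves the theorem. Section 5, which the proof does not use, contains the counterexamples and the ${\cal O}(\epsilon^{-2})$ bound. Section 6 concludes.

\subsection{Notations}
Vector norms are Euclidean and matrix norms are spectral. A function is $L$-smooth if its gradient is $L$-Lipschitz continuous. We write $\partial\sigma$ for the convex subdifferential of $\sigma$, and $\prox_\sigma(z)$ for the minimizer of $\sigma+\frac12\|\cdot-z\|^2$.

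\section{Preliminary}
We use four textbook facts; see \cite[Chapters 5 and 6]{Beck}. Here $\sigma$ is proper, lower semicontinuous and convex, $k$ is differentiable on the whole space, and $D_k(z',z)=k(z')-k(z)-\langle\nabla k(z),z'-z\rangle$.
\begin{itemize}
\item[{\bf F1}] The map $\prox_\sigma$ is nonexpansive, and $z'=\prox_\sigma(z)$ if and only if $z-z'\in\partial\sigma(z')$.
\item[{\bf F2}] If $\sigma$ is $\mu$-strongly convex, then $\partial\sigma$ is $\mu$-strongly monotone, $\sigma$ has a unique minimizer $z_*$, and $\sigma(z)\ge\sigma(z_*)+\frac\mu2\|z-z_*\|^2$.
\item[{\bf F3}] If $k$ is $L$-smooth, then $D_k(z',z)\le\frac L2\|z'-z\|^2$.
\item[{\bf F4}] If $0\le D_k(z',z)\le\frac L2\|z'-z\|^2$ for all $z,z'$, then $\|\nabla k(z')-\nabla k(z)\|^2\le 2LD_k(z',z)$.
\end{itemize}

Let $h$ be convex and $L_h$-smooth, let $\psi$ be proper, lower semicontinuous and convex, and let $h+\psi$ be $\mu$-strongly convex with $\mu>0$. For $\alpha_y\in(0,1/L_h)$ and $\xi\in\Re^m$, define
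$$
P_\xi(y)=\prox_{\alpha_y\psi}\big(y-\alpha_y\nabla h(y)+\alpha_y\xi\big).
$$
By F1, the minimizer $y_*$ of $h+\psi-\langle\xi,\cdot\rangle$ is a fixed point of $P_\xi$. Let $s_0=(\sqrt5-1)/2$ be the positive root of $(1+s)^2(1-s)=1$, and define $s\in(0,1)$ by
\begin{equation}\label{eq:s}
s=\begin{cases}\mu\alpha_y&\mbox{if $h$ is $\mu$-strongly convex or $\mu\alpha_y\le s_0$},\\ s_0&\mbox{otherwise}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:inner}
In this setting the following hold.
\begin{itemize}
\item[{\rm (a)}] $\|P_\xi(y)-P_{\xi'}(y')\|\le\|y-y'\|+\alpha_y\|\xi-\xi'\|$ for all $y,y',\xi,\xi'$.
\item[{\rm (b)}] Let $y_0\in\Re^m$, $y_{j+1}=P_\xi(y_j)$ and $e_j=\|y_j-y_*\|$. Then $e_1\le e_0$, and $e_N^2\le 6(1-s)^Ne_1^2$ for $N\ge2$.
\end{itemize}
\end{lemma}
{\bf Proof}. Put $k=\frac12\|\cdot\|^2-\alpha_yh$, so that $P_\xi(y)=\prox_{\alpha_y\psi}(\nabla k(y)+\alpha_y\xi)$. By F3 and the convexity of $h$, F4 applies to $k$ with $L=1$. Thus $\nabla k$ is nonexpansive, which gives (a) and $e_1\le e_0$. If $h$ is $\mu$-strongly convex, F4 applies with $L=1-s$. Then $e_{j+1}\le(1-s)e_j$, and (b) follows because $2(N-1)\ge N$.

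Otherwise $s\le s_0$, so $(1+s)^{-2}\le1-s$ and $1-s>1/3$. Put $d_j=2D_k(y_*,y_j)$. By F1 and F4,
\begin{equation}\label{eq:interlace}
d_{j+1}\le e_{j+1}^2\le\|\nabla k(y_j)-\nabla k(y_*)\|^2\le d_j .
\end{equation}
Let $\zeta=\nabla k(y_j)-\nabla k(y_{j+1})$. By F1, $\xi+\zeta/\alpha_y\in\partial(h+\psi)(y_{j+1})$, while $\xi\in\partial(h+\psi)(y_*)$. Strong monotonicity gives $\langle\zeta,y_{j+1}-y_*\rangle\ge se_{j+1}^2$, and hence $\|\zeta\|\ge se_{j+1}$. Expanding $D_k$ and using F4,
$$
d_j-d_{j+1}=2\langle\zeta,y_{j+1}-y_*\rangle+2D_k(y_{j+1},y_j)\ge(2s+s^2)e_{j+1}^2 .
$$
With (\ref{eq:interlace}), this yields $(1+s)^2d_{j+1}\le d_j$ and $(1+s)^2e_{j+1}^2\le 2d_j$. Therefore $e_N^2\le2(1-s)^{N-1}d_1\le6(1-s)^Ne_1^2$. \hfill$\Box$

\section{Properties of the minimax problem}
The following collects Assumptions 3.1, 4.1 and 5.1 of \cite{DWZ}. The Lagrangian and the value function are
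\begin{align*}
{\cal L}(x,y,\lambda)&=\varphi(x)+g(x)+x^TKy-h(y)-\psi(y)+\langle\lambda,Ax+By+c\rangle,\\
\theta_\varphi(x,\lambda)&=\sup_{y\in\dom\psi}{\cal L}(x,y,\lambda).
\end{align*}
\begin{assumption}\label{assum}
The functions $g,h$ are convex and are smooth with constants $L_g,L_h>0$. The functions $\varphi,\psi$ are proper, lower semicontinuous and convex, and $h+\psi$ is $\mu$-strongly convex with $\mu>0$. Moreover, $\inf\theta_\varphi>-\infty$ and $[A\ B]$ has full row rank.
\end{assumption}

Let $y_*(x,\lambda)$ minimize $h+\psi-\langle K^Tx+B^T\lambda,\cdot\rangle$. By F2, for $x\in\dom\varphi$ and all $y$,
\begin{equation}\label{eq:growth}
{\cal L}(x,y,\lambda)\le\theta_\varphi(x,\lambda)-\frac\mu2\|y-y_*(x,\lambda)\|^2 .
\end{equation}
The constants of \cite{DWZ} involve $1/\|B\|$, so $B\ne0$ is understood. Put $\ell=\sqrt{\|K\|^2+\|B\|^2}$ and
$$
a=\max\left\{L_g+\frac{\|K\|^2}{\mu},\frac{\|B\|^2}{\mu}\right\},\qquad b=\|A\|+\frac{\|K\|\|B\|}{\mu},\qquad L_\theta=\sqrt{2a^2+2b^2}.
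$$
This $L_\theta$ is the number $\gamma/\mu$ of \cite{DWZ}. Fix $\alpha_x\in(0,1/L_\theta)$ and $\alpha_y\in(0,1/L_h)$. Since $\|A\|\le b$ and $\ell\|B\|/\mu\le a+b$, we have
\begin{equation}\label{eq:const}
a+b\le L_\theta,\qquad \alpha_x^2\|A\|^2\le\frac12,\qquad \alpha_x\ell\le\frac{\mu}{\|B\|}.
\end{equation}
The residuals, called $G^{f,\varphi}_{\alpha_x^{-1}}$ and $G^{f,\psi}_{\alpha_y^{-1}}$ in \cite{DWZ}, are
\begin{align*}
G_x(x,y,\lambda)&=\alpha_x^{-1}\big(x-\prox_{\alpha_x\varphi}[x-\alpha_x(\nabla g(x)+Ky+A^T\lambda)]\big),\\
G_y(x,y,\lambda)&=\alpha_y^{-1}\big(y-P_{K^Tx+B^T\lambda}(y)\big).
\end{align*}
\begin{definition}
A triple $(x,y,\lambda)$ is $\epsilon$-stationary if $Ax+By+c=0$, $\|G_x(x,y,\lambda)\|\le\epsilon$ and $\|G_y(x,y,\lambda)\|\le\epsilon$.
\end{definition}

\section{The proximal gradient method}
We recall Algorithm 5.1 of \cite{DWZ} with constant parameters, together with its projection step. The matrix $S=AA^T+BB^T$ is invertible by Assumption \ref{assum}.

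\begin{algorithm}\label{alg}
Input $(x^0,y^0,\lambda^0)$ and integers $N,T\ge2$. For $t=0,\ldots,T-1$, obtain $y^{t+1}$ by applying $P_{K^Tx^t+B^T\lambda^t}$ to $y^t$ a total of $N$ times, and set
\begin{align*}
x^{t+1}&=\prox_{\alpha_x\varphi}\big[x^t-\alpha_x(\nabla g(x^t)+Ky^{t+1}+A^T\lambda^t)\big],\\
\lambda^{t+1}&=\lambda^t-\alpha_x(Ax^t+By^{t+1}+c).
\end{align*}
With $r=Ax^{t+1}+By^{t+1}+c$, output $\widetilde z^{t+1}=(\widetilde x^{t+1},\widetilde y^{t+1},\lambda^{t+1})$, where
\begin{equation}\label{eq:proj}
\widetilde x^{t+1}=x^{t+1}-A^TS^{-1}r,\qquad \widetilde y^{t+1}=y^{t+1}-B^TS^{-1}r .
\end{equation}
\end{algorithm}

Formula (\ref{eq:proj}) is the orthogonal projection onto the feasible set; in particular, $A\widetilde x^{t+1}+B\widetilde y^{t+1}+c=0$. Write $\Theta_t=\theta_\varphi(x^t,\lambda^t)$ and $\Delta=\Theta_0-\inf\theta_\varphi$. We take $x^0\in\dom\varphi$, since otherwise $\Delta=\infty$ and the theorem asserts nothing. With $y_*(t)=y_*(x^t,\lambda^t)$, the proof follows two numbers, the scaled step length and the inner error:
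$$
v_t=\alpha_x^{-1}\|(x^{t+1}-x^t,\lambda^{t+1}-\lambda^t)\|,\qquad \eta_t=\|y^{t+1}-y_*(t)\| .
$$
For a fixed $t$ we abbreviate $u=x^{t+1}-x^t$, $w=\lambda^{t+1}-\lambda^t$ and $p=K^Tu+B^Tw$, so that $\|p\|\le\ell\alpha_xv_t$. Define
$$
\chi_0=\frac1{\alpha_x(1-\alpha_xL_\theta)},\qquad \chi_1=\frac{\ell^2}{(1-\alpha_xL_\theta)^2}.
$$

\begin{proposition}\label{prop:descent}
Under Assumption \ref{assum}, $v_t^2\le2\chi_0(\Theta_t-\Theta_{t+1})+\chi_1\eta_t^2$ for every $t$.
\end{proposition}
{\bf Proof}. By F1 and F3, the two updates give
\begin{align*}
(\varphi+g)(x^{t+1})-(\varphi+g)(x^t)&\le-\langle u/\alpha_x+Ky^{t+1}+A^T\lambda^t,u\rangle+\tfrac12L_g\|u\|^2,\\
Ax^t+By^{t+1}+c&=-w/\alpha_x .
\end{align*}
Expanding the bilinear terms of ${\cal L}$, we obtain for every $y\in\dom\psi$
$$
{\cal L}(x^{t+1},y,\lambda^{t+1})\le{\cal L}(x^t,y,\lambda^t)+\langle p,y-y^{t+1}\rangle-\alpha_xv_t^2+\tfrac12L_g\|u\|^2+\langle w,Au\rangle .
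$$
By (\ref{eq:growth}), the first two terms on the right add up to at most
$$
\Theta_t-\frac\mu2\|y-y_*(t)\|^2+\|p\|\big(\|y-y_*(t)\|+\eta_t\big)\le\Theta_t+\frac{\|p\|^2}{2\mu}+\ell\alpha_xv_t\eta_t .
$$
The quadratic terms satisfy
$$
L_g\|u\|^2+2\langle w,Au\rangle+\|p\|^2/\mu\le a(\|u\|^2+\|w\|^2)+2b\|u\|\|w\|\le L_\theta\alpha_x^2v_t^2 .
$$
Taking the supremum over $y$ therefore gives
\begin{equation}\label{eq:descent}
\Theta_t-\Theta_{t+1}\ge\alpha_x\left[\left(1-\tfrac12\alpha_xL_\theta\right)v_t^2-\ell\eta_tv_t\right]\ge\frac{\alpha_x}2\left[(1-\alpha_xL_\theta)v_t^2-\ell^2\eta_t^2\right].
\end{equation}
Multiply by $2\chi_0$ and use $\ell^2/(1-\alpha_xL_\theta)\le\chi_1$. \hfill$\Box$

\medskip
For the residuals, define
$$
\begin{array}{ll}
\omega_x=(L_g+2\alpha_x^{-1})\|A^TS^{-1}\|+\|K\|\|B^TS^{-1}\|,\quad&\kappa_x=8\left[(1+\alpha_xL_g)^2+3\omega_x^2\right],\\[6pt]
\omega_y=2\alpha_y^{-1}\|B^TS^{-1}\|+\|K\|\|A^TS^{-1}\|,&\kappa_y=12\left[\mu^2/\|B\|^2+2\omega_y^2\right].
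\end{array}
$$
\begin{proposition}\label{prop:res}
Under Assumption \ref{assum}, for every $t$,
$$
4\|G_x(\widetilde z^{t+1})\|^2\le\kappa_xv_t^2,\qquad 4\|G_y(\widetilde z^{t+1})\|^2\le\kappa_yv_t^2+54\alpha_y^{-2}\eta_t^2 .
$$
\end{proposition}
{\bf Proof}. We omit the index of the projected point. Since $r=Au-w/\alpha_x$, the Cauchy--Schwarz inequality and (\ref{eq:const}) bound both $\|r\|$ and $\|u\|/\alpha_x+\|A\|\|w\|$ by $\sqrt{3/2}\,v_t$.

Compare the proximal step in $G_x(\widetilde z)$ with the step that produced $x^{t+1}$. By F1 and (\ref{eq:proj}),
\begin{align*}
\|G_x(\widetilde z)\|&\le\alpha_x^{-1}\|\widetilde x-x^{t+1}\|+(\alpha_x^{-1}+L_g)\|\widetilde x-x^t\|+\|K\|\|\widetilde y-y^{t+1}\|+\|A\|\|w\|\\
&\le(1+\alpha_xL_g)\big(\|u\|/\alpha_x+\|A\|\|w\|\big)+\omega_x\|r\|\\
&\le\sqrt{3/2}\,(1+\alpha_xL_g+\omega_x)\,v_t .
\end{align*}
Compare the step in $G_y(\widetilde z)$ with $P_{K^Tx^t+B^T\lambda^t}(y_*(t))=y_*(t)$. By Lemma \ref{lem:inner}(a), (\ref{eq:proj}) and (\ref{eq:const}),
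\begin{align*}
\|G_y(\widetilde z)\|&\le2\alpha_y^{-1}\|\widetilde y-y_*(t)\|+\|K^T(\widetilde x-x^{t+1})+p\|\\
&\le2\alpha_y^{-1}\eta_t+\|p\|+\omega_y\|r\|\le2\alpha_y^{-1}\eta_t+\frac{\mu}{\|B\|}v_t+\sqrt{3/2}\,\omega_yv_t .
\end{align*}
Square the two bounds, using $(X+Y)^2\le\frac43(X^2+3Y^2)$ for the first and $(X+Y+Z)^2\le3(X^2+Y^2+Z^2)$ for the second. \hfill$\Box$

\medskip
In this notation, the constants of \cite[Theorem 5.2]{DWZ} are
$$
\gamma_1=\max\{\chi_1\kappa_x,\ \chi_1\kappa_y+54\alpha_y^{-2}\},\qquad\gamma_2=\chi_0\max\{\kappa_x,\kappa_y\}.
$$
\begin{theorem}\label{th:main}
Let Assumption \ref{assum} hold, let $\alpha_x\in(0,1/L_\theta)$, $\alpha_y\in(0,1/L_h)$ and $\epsilon>0$, and let $s$ be given by (\ref{eq:s}). Run Algorithm \ref{alg} with $T\ge2\gamma_2\Delta/\epsilon^2$. Suppose that one of the following holds.
\begin{itemize}
\item[{\rm (i)}] For some $\beta_1>0$, $\|y\|\le\beta_1$ on $\dom\psi$, and
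$$
N\ge\frac{1}{-\log(1-s)}\left[\log(8\gamma_1\beta_1^2)+2\log\frac1\epsilon\right].
$$
\item[{\rm (ii)}] For some $\omega_1>0$, $\Theta_t-{\cal L}(x^t,y^t,\lambda^t)\le\omega_1$ for $t=0,\ldots,T-1$, and
$$
N\ge\frac{1}{-\log(1-s)}\left[\log\frac{4\gamma_1\omega_1}{\mu}+2\log\frac1\epsilon\right].
$$
\end{itemize}
Then $(\widetilde x^{t+1},\widetilde y^{t+1},\lambda^{t+1})$ is $\epsilon$-stationary for some $t\in\{0,\ldots,T-1\}$. In particular, $NT={\cal O}(\epsilon^{-2}\log\epsilon^{-1})$ steps suffice.
\end{theorem}
{\bf Proof}. The $T$ differences $\Theta_t-\Theta_{t+1}$ sum to at most $\Delta$. Fix $t$ for which the difference is smallest, and hence at most $\Delta/T$.

Apply Lemma \ref{lem:inner}(b) to the inner loop of this iteration. In case (i), $e_1^2\le4\beta_1^2$, because the first inner iterate and $y_*(t)$ lie in $\dom\psi$. In case (ii), $e_1^2\le e_0^2\le2\omega_1/\mu$ by (\ref{eq:growth}). In both cases the condition on $N$ gives $\gamma_1(1-s)^Ne_1^2\le\epsilon^2/2$, so $\gamma_1\eta_t^2\le3\epsilon^2$. Propositions \ref{prop:descent} and \ref{prop:res} now yield
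$$
4\max\left\{\|G_x(\widetilde z^{t+1})\|^2,\|G_y(\widetilde z^{t+1})\|^2\right\}\le\frac{2\gamma_2\Delta}{T}+\gamma_1\eta_t^2\le\epsilon^2+3\epsilon^2 .
$$
The output is feasible by construction, so it is $\epsilon$-stationary. \hfill$\Box$

\begin{remark}\label{rem:compare}\rm
The hypotheses in (i) and (ii) are Assumptions 5.2 and 5.3 of \cite{DWZ}. Theorem \ref{th:main} departs from the printed statement in two places.

First, \cite{DWZ} prints $\omega_y=(L_g+2\alpha_y^{-1})\|A^TS^{-1}\|+\|K\|\|B^TS^{-1}\|$, which repeats the pattern of $\omega_x$ without exchanging the roles of $x$ and $y$. The exchange gives $(L_h+2\alpha_y^{-1})\|B^TS^{-1}\|+\|K\|\|A^TS^{-1}\|$. Our $\omega_y$ is smaller than this, so the theorem also holds with that value.

Secondly, \cite{DWZ} always takes $s=\mu\alpha_y$. The proof of Proposition 5.1 there uses the $\mu$-strong convexity of $h$, although only that of $h+\psi$ is assumed. Our $s$ equals $\mu\alpha_y$ whenever $h$ is $\mu$-strongly convex, and in that case the second paragraph of the proof of Lemma \ref{lem:inner} is not needed. That paragraph shows that the printed count is valid for general $h$ when $\mu\alpha_y\le s_0$. By Section \ref{sub:ex}, it can fail for each value of $\mu\alpha_y$ in $(s_0,1)$, and it is undefined for $\mu\alpha_y\ge1$.
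\end{remark}

\section{Examples and an extension}
\subsection{Necessity of the two corrections}\label{sub:ex}
Both examples concern part (i). They have $n=1$, $g=\varphi=0$, $K=0$, $A=0$ and $\|B\|=L_g=L_h=\mu=\beta_1=1$. Thus $L_\theta=\sqrt2$, and we take $\alpha_x=1/2$, $x^0=0$ and $\lambda^0=0$.

\medskip
\noindent\textbf{The constant $\omega_y$.} Let $m=q=2$, $h=\frac12\|\cdot\|^2$, and let $\psi$ be the indicator function of the closed unit ball. For $\tau\in(0,1)$, let $B={\rm diag}(1,\tau)$ and $c=(0,-\tau)$. Take $\alpha_y=1/2$ and $y^0=0$. The only feasible $y$ is $\overline y=(0,1)$. Since ${\cal L}(x,\overline y,\lambda)=-1/2$ and $\Theta_0=0$, we have $\Delta\le1/2$. The printed $\omega_x$ and $\omega_y$ vanish, so a single pair $N,T$ meets the printed conditions for $\epsilon=1/2$ and all $\tau$.

The first coordinates of $y^t$ and $\lambda^t$ stay zero, whence $\|\lambda^{t+1}-\lambda^t\|\le\tau$. Also $G_y(0,\overline y,0)=\overline y$, and $G_y$ is $1$-Lipschitz in $\lambda$. Thus $\|G_y(\widetilde z^{t+1})\|\ge1-T\tau$ for all $t<T$. This exceeds $\epsilon$ when $\tau<1/(2T)$.

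\medskip
\noindent\textbf{The inner iteration count.} Let $m=q=1$, $B=1$, $c=0$ and $h=0$. Let $\psi(y)=y^2/2$ on $[-1,1]$ and $\psi=+\infty$ elsewhere. Take any $\alpha_y\in(s_0,1)$ and $y^0=1$. Here $\theta_\varphi\ge0=\Theta_0$, so $T=2$ is admissible. With $\delta=(1+\alpha_y)^{-N}$, the inner loop gives $y^{t+1}=\lambda^t+\delta(y^t-\lambda^t)$. Hence $\lambda^1=-\delta/2$ and $\lambda^2=-\delta/4-3\delta^2/4$. As $\widetilde y^{t+1}=0$,
$$
|G_y(\widetilde z^{t+1})|=\frac{|\lambda^{t+1}|}{1+\alpha_y}\ge\frac\delta8,\qquad t=0,1.
$$
The printed condition on $N$ holds for $\epsilon^2=8\gamma_1(1-\alpha_y)^N$. But $(1+\alpha_y)^2(1-\alpha_y)<1$, so $\delta/\epsilon\to\infty$ as $N\to\infty$. The printed conclusion therefore fails for large $N$, whichever value of $\omega_y$ is used.

\subsection{A constant number of inner steps}
The paper \cite{DWZ} closes by asking how the hypothesis in (ii) can be ensured. The warm-start argument familiar from \cite{LJJ,BB,TCP}, combined with (\ref{eq:descent}), shows that the method does not need it.

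\begin{proposition}\label{prop:warm}
Let Assumption \ref{assum} hold, with $x^0\in\dom\varphi$ and the stepsizes of Theorem \ref{th:main}. If $(1-s)^N\le1/150$, then one of the first ${\cal O}(\epsilon^{-2})$ outputs of Algorithm \ref{alg} is $\epsilon$-stationary.
\end{proposition}
{\bf Proof}. Lemma \ref{lem:inner}(b) gives $5\eta_t\le\|y^t-y_*(t)\|$, and strong monotonicity gives $\mu\|y_*(t+1)-y_*(t)\|\le\|p\|\le\ell\alpha_xv_t$. Since $\ell^2/\mu\le a+b\le1/\alpha_x$, it follows that $5\ell\eta_{t+1}\le\ell\eta_t+v_t$.

Let $E$ and $V$ be the Euclidean norms of $(\ell\eta_t)_{t<T}$ and $(v_t)_{t<T}$, and let $R=\ell\|y^0-y_*(0)\|$. The triangle inequality gives $5E\le R+E+V$. Summing the first inequality in (\ref{eq:descent}), we get
$$
\Delta/\alpha_x\ge\tfrac12V^2-EV\ge\tfrac14V(V-R).
$$
Thus $V\le R+2\sqrt{\Delta/\alpha_x}$ and $E\le(R+V)/4$. By Proposition \ref{prop:res}, the sum over $t<T$ of $\|G_x(\widetilde z^{t+1})\|^2+\|G_y(\widetilde z^{t+1})\|^2$ is bounded independently of $T$. Its smallest term is therefore ${\cal O}(1/T)$. \hfill$\Box$

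\section{Some Concluding Remarks}
Apart from its definition and its lower bound, the only property of the value function used in Theorem \ref{th:main} is the growth inequality (\ref{eq:growth}). The convexity of $g$ is never used, so the results hold for every $L_g$-smooth $g$. Moreover, Propositions \ref{prop:descent} and \ref{prop:res} do not depend on how $y^{t+1}$ is computed. Any inner solver that achieves $\gamma_1\eta_t^2\le3\epsilon^2$ for all $t$ gives the same bound on $T$.

\end{document}
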